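# Adaptive Fiber Sampling without Incoherence: Recovering Multi-way Arrays with a Generic Core, Starting from Three Fibers per Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fiber Sampling Tensor Decompositions of Caiafa and Cichocki rebuild a rank-$(R,\dots,R)$ Tucker tensor from a few fibers, provided that suitable fibers have been found. For matrices such a search can fail on coherent data, even when $R-1$ independent rows and columns are given. We prove that tensors of any fixed order $N\ge3$ behave differently. Suppose that the core is generic and that three linearly independent fibers are given in each mode (two if $N\ge4$). Then, for every choice of full-rank factor matrices, a fiber pivoting algorithm recovers the $I\times\dots\times I$ tensor exactly from $O(R^N+IR)$ entries in expectation. We also characterize the cores of full multilinear rank for which the search always succeeds. For the others, every algorithm needs order $I^2/R^2$ entries in the worst case. In the approximate case, a second algorithm comes within a factor $1+\varepsilon$ of the best Tucker error, up to an arbitrarily small additive term, from a number of entries linear in $I$. It needs starting subspaces correlated with two directions of each factor, and noise below a threshold determined by the core and that correlation. For Gaussian cores and constant correlation, the threshold is optimal up to a constant.

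**Keywords:** Large-scale problems, cross approximation, fiber sampling, incoherence, tensor completion, Tucker decomposition.

## 1 Introduction

A matrix of rank $R$ is determined by any $R$ rows and $R$ columns whose intersection is nonsingular [2]. The difficulty is to find them. After $R-1$ steps of elimination, the remainder may be a single entry in an unknown position. For this reason, guarantees for algorithms that read few entries assume that the singular vectors are spread out (incoherence), or that the matrix has a special structure such as positive semidefiniteness.

Caiafa and Cichocki [1] extended the column-row formula to $N$-way arrays through their models FSTD1 and FSTD2. To select indices, they proposed an algorithm that inspects one residual fiber at a time. It performed well in their experiments, but they did not prove that such a search reaches the full rank. They also observed that FSTD1 is redundant: $P$ indices per mode define $P^{N-1}$ fibers in each mode, although $P$ fibers are enough for the reconstruction.

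In this paper we show that this redundancy, which is absent for $N=2$, can replace incoherence. The extra fibers reveal directions that have not yet been selected, unless the core has a special block structure, which we call a *splitting*. Every matrix has splittings of all sizes, by the SVD. A generic tensor has only very small ones. Our results are the following.

1. **Exact recovery** (Theorems 3 and 4). For a generic core and arbitrary full-rank factors, fiber pivoting started from three independent fibers per mode (two if $N\ge4$) recovers the tensor. The expected number of entries read is $O(R^N+IR)$, which is the order of the number of parameters.
2. **A dichotomy** (Theorems 1 and 3). Fix a core of full multilinear rank and a number of starting vectors. Either fiber pivoting succeeds for all factors with cost linear in $I$, or every algorithm has worst-case cost at least quadratic in $I$.
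3. **Near-best approximation** (Theorems 5 and 6). Suppose that the starting subspaces are correlated with two directions of each factor, and that the noise is small compared with that correlation times the distance of the core from an orthogonal splitting. Then a near-best Tucker approximation is obtained from a number of entries linear in $I$. For a Gaussian core this distance is of order $\sqrt R$.
4. **No spectral gap** (Theorem 7). For Gaussian cores with exponentially decaying weights and arbitrary orthonormal factors, a start of fixed accuracy is refined to accuracy $\xi$ with a number of fibers polylogarithmic in $1/\xi$.

Some starting information is unavoidable, since otherwise the tensor could be supported on a small unknown subtensor. The point is that it concerns two or three directions per mode, whatever the value of $R$.

### 1.1 Related works

Cross approximation in the Tucker format was introduced in [3], and the reconstruction formula used in Section 3 is FSTD2 from [1]. Zhang [5] analyzed a cross with the minimal number of entries, under conditions on the selected indices. Cai, Hamm, Huang and Needell [4] proved that uniformly drawn indices work when all factors are incoherent.

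Among adaptive methods, Krishnamurthy and Singh [6] recover tensors of low CP rank when $N-1$ of the factors are incoherent. For $N=3$, Haselby, Karnik and Iwen [7] need incoherence of one factor together with nondegeneracy conditions. Li and Ng [8] use side information on the subspaces, again for incoherent tensors. Diagonal cores have splittings of all sizes, so our positive results do not contain those for the CP model. Relative-error approximations of general tensors were obtained in [9] by reading all nonzero entries, and of positive semidefinite matrices in [10] from few entries. We know of no earlier guarantee for general Tucker cores with cost linear in $I$ in which every factor may be maximally coherent.

The closest ideas come from tensor Krylov methods, which access the tensor through contractions with vectors. Savas and Eldén [11] proved that their recursion finds the factor subspaces *assuming* that it does not break down. An orthogonal splitting is a breakdown that no choice of vectors from the current subspaces can repair. Goreinov, Oseledets and Savostyanov [12] enlarge the subspaces using the same residual blocks as our Algorithm 2. We estimate these blocks by importance sampling, as in [13, 14], and the core by sampled least squares, as in [19]. Parameter counts showing that generic bilinear maps expand subspaces appear in work on rank condensers [15]. The single hidden entry is a classical obstruction for matrices [6, 10], which Theorem 1 extends.

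### 1.2 Notation and definitions

Tensors are underlined, $Y_{(n)}$ is the $n$-mode unfolding of $\underline Y$, and $\times_n$ is the $n$-mode product. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\mathrm{Id}$ for the identity. The order $N$ is fixed. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $N$. Arithmetic is exact.

We consider Tucker tensors

$$\underline Y=[\![\underline G;A_1,\dots,A_N]\!]=\underline G\times_1A_1\cdots\times_NA_N,\tag{1}$$

with core $\underline G\in\mathbb R^{R\times\dots\times R}$ and factors $A_n\in\mathbb R^{I\times R}$ of full column rank. Regarding the core as a multilinear form, we have

$$y_{i_1\dots i_N}=\underline G\big(A_1(i_1,:),\dots,A_N(i_N,:)\big).$$

The core has *full multilinear rank* if all its unfoldings have rank $R$. A property holds for *generic* cores if it holds outside a proper algebraic subset that depends only on $N$ and $R$.

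A *seed of size $s$* consists of $s$ linearly independent vectors in the range of $A_n$, for each $n$. The basic example is a set of $s$ linearly independent fibers in each mode.

**Definition 1.** A *splitting* of $\underline G$ is a family of decompositions $\mathbb R^R=V_n\oplus V_n'$, with not all $V_n'$ zero, such that $\underline G$ vanishes on each of the $N$ blocks

$$V_1\times\dots\times V_{n-1}\times V_n'\times V_{n+1}\times\dots\times V_N.\tag{2}$$

We call these blocks the *arms*, and we put $p_n=\dim V_n$ and $q_n=R-p_n$. The *size* of the splitting is $\min_np_n$. The splitting is *orthogonal* if $V_n'=V_n^\perp$ for all $n$. The blocks with at least two primed subspaces form the *hidden part*.

If $\underline G$ has full multilinear rank, the hidden part of every splitting is nonzero.

## 2 Main results

### 2.1 Matrix case ($N=2$)

The obstruction for matrices is that part of the data can be confined to a few unknown rows and columns. We prove it for all orders, since the argument is the same.

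**Theorem 1.** *Let $N\ge2$ and $I\ge CR^2$. Suppose that $\underline G$ has a splitting of size at least $s$ with nonzero hidden part. There are random factors $A_n$, for which the first $s$ coordinate vectors form a seed, and a number $h>0$ independent of $I$, with the following property. Every adaptive randomized algorithm that reads at most $cI^2/R^2$ entries of (1) returns $\underline{\widehat Y}$ with*

$$\|\underline Y-\underline{\widehat Y}\|\ge h/2$$

*with probability at least $1/2$, even if it knows $\underline G$. If the splitting is orthogonal, the factors can be taken with orthonormal columns, and $h$ is the norm of the hidden part.*

**Proof.** Put a basis of $V_n$ in the first $p_n$ rows of $A_n$. Put a basis of $V_n'$ in $q_n$ rows drawn uniformly without replacement from $\{R+1,\dots,I\}$, independently for each mode, and call these indices special. Set the other rows to zero. Use orthonormal bases if the splitting is orthogonal.

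By (2), $\underline Y=\underline Y_0+\underline H$, where $\underline Y_0$ is fixed and $\underline H$ is supported on entries with at least two special indices. The norm $h=\|\underline H\|$ is positive and does not depend on the draw.

Fix the random bits of the algorithm and run it on $\underline Y_0$. It reads a fixed list of $T$ entries and returns a fixed tensor $\underline Z$. The probability that some listed entry has two special indices is at most

$$T\binom N2\Big(\frac R{I-R}\Big)^2\le\frac14.$$

Outside this event, the algorithm also returns $\underline Z$ on input $\underline Y$.

Two independent draws have disjoint special indices in every mode with probability at least $1-NR^2/(I-R)\ge15/16$. The two tensors are then at distance $\sqrt2\,h$, so they cannot both lie within $h/2$ of $\underline Z$. Hence $\Pr(\|\underline Y-\underline Z\|<h/2)^2\le1/16$. The total probability of an error below $h/2$ is therefore at most $1/4+1/4$. ∎

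**Corollary 1.** *For $N=2$, $R\ge2$, $I\ge CR^2$ and any nonsingular core, recovery requires order $I^2/R^2$ entries in the worst case, even with a seed of size $R-1$.*

Indeed, the leading $R-1$ left and right singular vectors define an orthogonal splitting.

### 2.2 Generalization to tensors

For $N\ge3$, the arms contain more entries than there are parameters in the choice of subspaces. Suppose that all $p_n\ge s$ and that some $q_n$ is positive. Put

$$L=\sum_nq_n\prod_{m\ne n}p_m,\qquad D=\sum_np_nq_n>0.$$

With indices taken modulo $N$, we have $\prod_{m\ne n}p_m\ge s^{N-2}p_{n+1}$ and $\sum_np_np_{n+1}\le\sum_np_n^2$. Therefore

$$L\ \ge\ s^{N-2}\sum_n(R-p_n)p_{n+1}\ \ge\ s^{N-2}D.\tag{3}$$

Let $s_3=3$, and $s_N=2$ for $N\ge4$, so that $s_N^{N-2}\ge3$.

**Theorem 2.** *For $N\ge3$, a generic core has full multilinear rank and the following properties.*

*(a) It has no splitting of size at least $s_N$.*

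*(b) Fix a mode $n$, a subspace $V'$ of dimension $q\ge1$, and $p_m$ linearly independent vectors in each mode $m\neq n$. Let $z$ count the tuples of these vectors for which $\underline G$ vanishes whenever its $n$-th argument lies in $V'$. Then*

$$qz\le q(R-q)+R\sum_{m\ne n}p_m.$$

*(c) If it vanishes on a product of subspaces of dimensions $d_1,\dots,d_N\geq 1$, then $\prod_nd_n\le\sum_nd_n(R-d_n)$.*

**Proof.** Consider a semialgebraic family of configurations, of dimension $D'$, each imposing $L'$ independent linear conditions on $\underline G$. The cores that satisfy the conditions of some configuration form a semialgebraic set of dimension at most $R^N-L'+D'$. If $L'>D'$, this set lies in a proper algebraic subset.

In (a), $L'=L$ and $D'=2D$, so $L'>D'$ by (3). In (b), the vectors matter only up to scale, $L'$ is the left side, and $D'$ is at most the right side. In (c), the two sides are $L'$ and $D'$. There are finitely many choices of dimensions and sets of tuples. Finally, rank deficiency of an unfolding is a proper algebraic condition. ∎

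The next two theorems refer to Algorithm 1, and are proved in Section 3.

**Theorem 3 (Dichotomy).** *Let $\underline G$ have full multilinear rank and let $1\le s<R$.*

*(a) Suppose that $\underline G$ has no splitting of size at least $s$. For all factors and all seeds of size $s$, Algorithm 1 terminates almost surely and returns $\underline Y$. It reads at most $NR^{N-1}$ distinct fibers and one subtensor with $R^N$ entries.*

*(b) Otherwise, for $I\ge CR^2$, no algorithm that reads at most $cI^2/R^2$ entries recovers $\underline Y$ with probability greater than $1/2$ for all factors and all seeds of size $s$.*

Thus, in the worst case over the factors, searching within single fibers succeeds whenever any subquadratic method does.

**Theorem 4 (Exact recovery without incoherence).** *Let $N\ge3$, $R\ge s_N$, and let $\underline G$ be generic. For every $I\ge R$, all factors of full column rank and every seed of size $s_N$, Algorithm 1 returns $\underline Y$ exactly. In expectation it reads $O(R^N+IR)$ entries and performs $O(R^N+IR^2)$ operations.*

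The factors may depend on the core. They may be arbitrarily ill conditioned, or have only $R$ nonzero rows.

**Remark 1.** One seed vector per mode is never enough for a core of full multilinear rank with $R\ge2$. If the unit vectors $v_n$ maximize $\underline G(v_1,\dots,v_N)$, then the lines they span and their orthogonal complements form a splitting. So $s_N=2$ is optimal for $N\ge4$.

For $N=3$ and even $R\ge4$, two vectors are not enough on a nonempty open set of cores. To see this, take the coordinate splitting with all $p_n=2$ and the $2\times2\times2$ identity tensor as unprimed block. There are six $(R-2)\times(R-2)$ slices with exactly one unprimed index. Let the slice with third index $1$ be $M$, where $M-M^T$ is nonsingular, and let the other five be identity matrices.

Perturbing the primed subspaces changes, freely and to first order, the arm entries whose two unprimed indices agree, and no others. Adding primed vectors $u_i,v_j,w_k$ to the unprimed basis vectors changes the remaining arm entries by

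$$Mv_2+w_1,\quad v_1+w_2,\quad M^Tu_2+w_1,\quad u_1+w_2,\quad u_1+v_2,\quad u_2+v_1.$$

If all six vanish, then $v_2=u_2$ and $(M-M^T)u_2=0$, so all six vectors are zero. This square linear map is therefore invertible. By the implicit function theorem, every nearby core has a splitting of size two.

## 3 An Adaptive Algorithm for the FSTD2 model

The algorithm keeps an index set $\mathcal I_n$ and a matrix $F_n$ with $F_n(\mathcal I_n,:)=\mathrm{Id}$ in each mode. As in [1], a new index is the position of the largest entry of a residual fiber. Unlike in [1], the fiber is drawn at random among all those passing through the current subtensor, and it is compared with the span of the fibers already accepted.

**Algorithm 1: Randomized fiber pivoting**

INPUT: The rank $R$ and a seed, stored in matrices $C_n\in\mathbb R^{I\times s}$.
OUTPUT: A Tucker representation of $\underline Y$.

1. For each $n$, find $\mathcal I_n$ with $C_n(\mathcal I_n,:)$ nonsingular, and set $F_n=C_nC_n(\mathcal I_n,:)^{-1}$.
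2. While some $|\mathcal I_n|<R$:
   - Draw such a mode $n$ uniformly. Draw $i_m\in\mathcal I_m$ uniformly and independently for $m\ne n$.
   - Read the $n$-mode fiber $y$ at these indices, and set $e=y-F_ny(\mathcal I_n)$.
   - If $e\ne0$, choose $i$ maximizing $|e(i)|$ and set $f=e/e(i)$. Replace $F_n$ by $[F_n-fF_n(i,:),\ f]$ and append $i$ to $\mathcal I_n$.
3. Return $[\![\underline Y(\mathcal I_1,\dots,\mathcal I_N);F_1,\dots,F_N]\!]$.

Since $e$ vanishes on $\mathcal I_n$, the update preserves $F_n(\mathcal I_n,:)=\mathrm{Id}$. Also $F_n=A_nH_n$ for some matrix $H_n$. Call a fiber through the current subtensor *active* if $e\ne0$, and define

$$V_n=\operatorname{span}\{A_n(i,:):i\in\mathcal I_n\},\qquad V_n'=\ker H_n^T.$$

**Proposition 1.** *At every step, the selected rows of $A_n$ form a basis of $V_n$, and $\mathbb R^R=V_n\oplus V_n'$. An $n$-mode fiber is inactive if and only if $\underline G$ vanishes whenever its $n$-th argument lies in $V_n'$ and the other arguments are the rows $A_m(i_m,:)$.*

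**Proof.** The first assertion follows from $A_n(\mathcal I_n,:)H_n=\mathrm{Id}$. The fiber equals $A_ng$, where $g$ is the contraction of $\underline G$ with the rows $A_m(i_m,:)$. It is inactive exactly when it lies in the range of $F_n$. Since $A_n$ is injective, this means that $g$ lies in the range of $H_n$, that is, $g\perp V_n'$. ∎

**Proof of Theorem 3.** Suppose that the algorithm has not finished and no fiber is active. By Proposition 1, the pairs $(V_n,V_n')$ form a splitting of size at least $s$. So in case (a) an active fiber always exists, and the algorithm terminates almost surely.

At termination $F_n$ and $A_n$ have the same range, so every $n$-mode fiber satisfies $y=F_ny(\mathcal I_n)$. Applying this in each mode proves the formula in step 3. All fibers read pass through the final subtensor, which gives the stated count. Part (b) is Theorem 1. ∎

### 3.1 Complexity of the algorithm

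**Proof of Theorem 4.** Correctness follows from Theorems 2(a) and 3; the case $R=s_N$ is immediate. Each step reads $I$ entries and costs $O(IR)$ operations. It remains to show that the expected number of steps is $O(R)$.

At a given step, let $p_m=|\mathcal I_m|$. Choose $n$ with $p=p_n$ minimal, and put $q=R-p\ge1$ and $\bar p=\max_mp_m$. We bound from below the probability of drawing an active fiber.

*Case 1: $\bar p<6N$ or $R<48N$.* The number of candidate fibers is bounded in terms of $N$, and one of them is active. The probability is at least $c$.

*Case 2: $\bar p\ge6N$ and $q\ge6N$.* There are $\pi=\prod_{m\ne n}p_m\ge p^{N-2}\bar p$ candidates in mode $n$. Separating a largest mode from the others gives

$$\sum_{m\ne n}\frac{p_m}\pi\le p^{2-N}+\frac{N-2}{\bar p}.$$

By Proposition 1 and Theorem 2(b), the fraction of inactive candidates is at most

$$\frac p\pi+\Big(1+\frac pq\Big)\Big(p^{2-N}+\frac{N-2}{\bar p}\Big)\le\frac13+\frac{N-1}{\bar p}+\frac{N-1}q\le\frac23.$$

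The probability is at least $1/(3N)$.

*Case 3: $R\ge48N$ and $q<6N$.* Fix a nonzero $v\in V_n'$, two other modes $k,l$, and one selected row in each remaining mode. Evaluating $\underline G$ on these vectors and on the selected rows in modes $k,l$ gives a $p_k\times p_l$ matrix.

This matrix has at least $R/8$ nonzero entries. Otherwise, deleting the rows that contain them would leave a zero block with both sides at least $3R/4$. Theorem 2(c) would then give $9R^2/16\le R^2/4+7NR$, which is false for $R\ge48N$.

Each nonzero entry corresponds to an active fiber. The bound holds for every choice of rows in the remaining modes, so the probability is at least $1/(8NR)$.

At most $NR$ indices are added in total, and at most $6N^2$ of them in Case 3. The expected number of steps is therefore $O(R)$. ∎

For comparison, the algorithm of [1] uses $O(IR^4+R^5)$ operations for $N=3$.

## 4 Approximate representation case

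Given orthogonal projectors $P_1,\dots,P_N$ on the mode spaces, define

$$\mathcal P\underline Z=\underline Z\times_1P_1\cdots\times_NP_N,\qquad \mathcal A_n\underline Z=\underline Z\times_n(\mathrm{Id}-P_n)\times_{m\ne n}P_m.$$

Put $\mathcal A=\sum_n\mathcal A_n$ and $\mathcal H=\mathrm{Id}-\mathcal P-\mathcal A$. The operators $\mathcal P,\mathcal A_1,\dots,\mathcal A_N,\mathcal H$ are mutually orthogonal projectors. For $R\ge3$, let

$$\gamma(\underline G)=\min\big\{\|\mathcal A\underline G\|:\ \operatorname{rank}P_n\ge2\text{ for all }n,\ \text{not all }P_n=\mathrm{Id}\big\}.\tag{4}$$

This is the distance from $\underline G$ to the cores with an orthogonal splitting of size at least two. Taking all projectors but one equal to the identity shows that $\gamma(\underline G)\le\sigma_R(G_{(n)})$ for every $n$. For matrices, $\gamma$ is always zero.

### 4.1 An adaptive algorithm for arbitrary tensors

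Let $Q_n$ have orthonormal columns and let $P_n=Q_nQ_n^T$. Put

$$r=\|\underline Y-\mathcal P\underline Y\|,\qquad B_n=(\mathrm{Id}-P_n)Y_{(n)}\bigotimes_{m\ne n}Q_m.$$

The matrix $B_n$ has the same nonzero singular values as the $n$-mode unfolding of $\mathcal A_n\underline Y$. We say that the subspaces are *$\delta$-stalled* if $\|B_n\|_2\le\delta r$ for all $n$.

We use the standard sampled product [13]. Let $Q$ have $d$ orthonormal columns. Draw $S$ row indices independently with probabilities $\pi_i=\|Q(i,:)\|^2/d$, and estimate $ZQ$ by the average of $Z(:,i)Q(i,:)/\pi_i$. The estimate is unbiased, and a direct second moment calculation gives

$$\mathbb E\|\widehat{ZQ}-ZQ\|^2\le d\,\|Z\|^2/S.\tag{5}$$

When $Q$ is a Kronecker product, the indices in different modes are drawn independently. In particular, estimating $B_n$ requires $S$ fibers.

**Algorithm 2: Sampled subspace growth**

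INPUT: Starting matrices $Q_n^0$ with at most $p_0$ orthonormal columns each, the rank $R$, and $\delta,\xi,\varepsilon\in(0,1/2]$.
OUTPUT: Approximations $\underline{\widetilde Y}$ and $\underline{\widehat Y}$.

1. Set $Q_n=Q_n^0$, $T=\lceil8\delta^{-2}\ln(1/\xi)\rceil$ and $\bar p=p_0+T$.
2. Repeat $T$ times:
   - Estimate each $B_n$ from $\lceil320NT\bar p^{N-1}\delta^{-2}\rceil$ new samples.
   - Take the estimate $\widehat B_n$ of largest spectral norm. If it is nonzero, append its leading left singular vector to $Q_n$.
3. Let $Q=\bigotimes_nQ_n$ and $y=\operatorname{vec}\underline Y$. From one sample of $\lceil C\bar p^{2N}\varepsilon^{-2}\rceil$ indices, form the estimates $\widehat K$ of $Q^TQ$ and $\widehat b$ of $Q^Ty$. Set $\operatorname{vec}\underline{\widetilde Y}=Q\widehat K^\dagger\widehat b$.
4. Compute a best approximation $\underline{\widehat Y}$ of $\underline{\widetilde Y}$ of multilinear rank at most $(R,\dots,R)$, working on its core.

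The number of entries read is

$$O\big(I\,T^2\bar p^{N-1}\delta^{-2}+\bar p^{2N}\varepsilon^{-2}\big).\tag{6}$$

Steps 1–3 take time linear in $I$ and polynomial in the other quantities in (6). Step 4 involves a tensor whose size is bounded independently of $I$, and we do not claim polynomial time for it. Replacing it by the truncated HOSVD [18] gives polynomial time and multiplies the error bound of Theorem 5 by $\sqrt N$.

**Proposition 2.** *For every tensor $\underline Y$, the following hold with probability at least $0.9$.*

*(a) Either the final residual satisfies $r\le\xi\|\underline Y\|$, or the subspaces are $\delta$-stalled at some step.*

*(b) For the final subspaces, $\|\underline{\widetilde Y}-\mathcal P\underline Y\|\le\varepsilon r/8$.*

**Proof.** We have $\|(\mathrm{Id}-P_n)Y_{(n)}\|\le r$. By (5), Markov's inequality and a union bound, with probability at least $0.95$ all estimates in step 2 have error at most $\delta r/4$, where $r$ is the current residual.

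At a step that is not stalled, the appended vector $u$ then satisfies $\|u^TB_n\|\ge\delta r/2$. Appending it decreases $r^2$ by exactly $\|u^TB_n\|^2$. If no step is stalled, the final residual satisfies $r^2\le(1-\delta^2/4)^T\|\underline Y\|^2\le\xi^2\|\underline Y\|^2$.

For (b), write $y=Qb+w$ with $Q^Tw=0$ and $\|w\|=r$. Then $\widehat b=\widehat Kb+\widehat w$, where $\widehat w$ is the sampled estimate of $Q^Tw$. By (5), with probability at least $0.95$ we have $\|\widehat K-\mathrm{Id}\|_2\le1/2$ and $\|\widehat w\|\le\varepsilon r/16$. Hence $\|\widehat K^{-1}\widehat b-b\|\le\varepsilon r/8$. ∎

### 4.2 Near-best Tucker approximation

Let $\underline X=[\![\underline G;U_1,\dots,U_N]\!]$, where the $U_n$ have orthonormal columns and are otherwise arbitrary. We measure the quality of the start by

$$\alpha=\prod_n\sigma_2(U_n^TQ_n^0).$$

Only the two smallest principal angles in each mode enter. If the starting subspaces contain a seed of size two for $\underline X$, then $\alpha=1$.

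**Theorem 5.** *Let $R\ge3$, $\gamma=\gamma(\underline G)>0$, $\alpha>0$ and $c=1/(48N)$. Let $\underline Y$ be any tensor with*

$$\|\underline Y-\underline X\|\le c\,\alpha\gamma,$$

*and let $\underline X^*$ be a best approximation of $\underline Y$ of multilinear rank at most $(R,\dots,R)$. Suppose that*

$$\delta\sqrt{NR}\le\min\big\{c\,\alpha\gamma/\|\underline X\|,\ \sqrt{\varepsilon/8}\big\}.$$

*Then, with probability at least $0.9$, Algorithm 2 returns $\underline{\widehat Y}$ with*

$$\|\underline Y-\underline{\widehat Y}\|\le(1+\varepsilon)\|\underline Y-\underline X^*\|+2\xi\|\underline Y\|.$$

With the largest admissible $\delta$, the count (6) is $I$ times a polynomial in $R$, $p_0$, $\|\underline X\|/(\alpha\gamma)$, $1/\varepsilon$ and $\ln(1/\xi)$. The noise need not be random or spread out.

The main step is to show that small arms force a small error, although the computed subspaces need not lie in the ranges of the $U_n$.

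**Proposition 3.** *Suppose that the range of $P_n$ contains that of $Q_n^0$ for all $n$, and that $\|\mathcal A\underline X\|^2\le\alpha^2\gamma^2/2$. Then*

$$\|\underline X-\mathcal P\underline X\|\le\frac{\sqrt2}\alpha\|\mathcal A\underline X\|.$$

**Proof.** Put $M_n=U_n^TP_nU_n$, with eigenvalues $1\ge\lambda_1(M_n)\ge\dots\ge\lambda_R(M_n)\ge0$. Then $\prod_n\lambda_2(M_n)\ge\alpha^2$, and

$$\|\mathcal A_n\underline X\|^2=\big\langle\underline G,\ \underline G\times_n(\mathrm{Id}-M_n)\times_{m\ne n}M_m\big\rangle.\tag{7}$$

Write $M_n=\int_0^1\Pi_n(t)\,dt$, where $\Pi_n(t)$ projects onto the eigenvectors with eigenvalue greater than $t$. Let $\mathcal A^t$ be the arm projector defined by $\Pi_1(t_1),\dots,\Pi_N(t_N)$. By multilinearity of (7),

$$\|\mathcal A\underline X\|^2=\int_{[0,1]^N}\|\mathcal A^t\underline G\|^2\,dt\ \ge\ \gamma^2\Big(\prod_n\lambda_2(M_n)-\prod_n\lambda_R(M_n)\Big).$$

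The bracket is the volume of the set of $t$ for which the projectors are admissible in (4). It follows that $\prod_n\lambda_R(M_n)\ge\alpha^2/2$. Using $M_m\succeq\lambda_R(M_m)\mathrm{Id}$ in (7), we obtain

$$\|\mathcal A_n\underline X\|^2\ge\frac{\alpha^2}2\|\underline X\times_n(\mathrm{Id}-P_n)\|^2.$$

Sum over $n$ and use $\|\underline X-\mathcal P\underline X\|^2\le\sum_n\|\underline X\times_n(\mathrm{Id}-P_n)\|^2$. ∎

**Proof of Theorem 5.** Assume the conclusions of Proposition 2, and put $e=\|\underline Y-\underline X^*\|\le c\gamma$.

*Step 1: reduction to the subspaces.* Let $\underline X'$ have multilinear rank at most $(R,\dots,R)$ and lie in the product of the final subspaces. Proposition 2(b) and step 4 give

$$\|\mathcal P\underline Y-\underline{\widehat Y}\|\le\|\mathcal P\underline Y-\underline X'\|+\varepsilon r/4.$$

By Pythagoras' theorem and $r\le\|\underline Y-\underline X'\|$,

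$$\|\underline Y-\underline{\widehat Y}\|\le(1+\varepsilon/4)\|\underline Y-\underline X'\|.\tag{8}$$

If the final residual is at most $\xi\|\underline Y\|$, take $\underline X'=\mathcal P\underline X^*$. Then $\|\underline Y-\underline X'\|\le e+\xi\|\underline Y\|$, and the theorem follows.

Otherwise some step is stalled. From now on, $\mathcal P,\mathcal A,\mathcal H$ and $r$ refer to that step. The subspaces only grow, so $\underline X'=\mathcal P\underline X^*$ is still admissible in (8).

*Step 2: the residual is small.* Put $\eta=\delta\sqrt{NR}$. If $\underline Z$ has multilinear rank at most $(R,\dots,R)$, then the $n$-mode unfolding of $\mathcal A_n\underline Z$ has rank at most $R$. Duality of the spectral and nuclear norms gives

$$|\langle\mathcal A\underline Y,\underline Z\rangle|\le\sum_n\delta r\sqrt R\,\|\mathcal A_n\underline Z\|\le\eta r\|\mathcal A\underline Z\|.\tag{9}$$

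Take $\underline Z=\underline X$ and use $r\le\|\underline Y\|\le2\|\underline X\|$. This gives

$$\|\mathcal A\underline X\|\le\eta r+\|\underline Y-\underline X\|\le3c\alpha\gamma.$$

By Proposition 3, $\|\underline X-\mathcal P\underline X\|\le5c\gamma$, and therefore $r\le6c\gamma$.

*Step 3: projecting $\underline X^*$ costs little.* Since $\|\underline X^*-\underline X\|\le2c\gamma$, we have $\sigma_R(X^*_{(n)})\ge\gamma/2$. Let $U_n^*$ be an orthonormal basis of the range of $X^*_{(n)}$, and put $d=\|\underline X^*-\mathcal P\underline X^*\|$. Then $\|(\mathrm{Id}-P_n)U_n^*\|_2\le2d/\gamma$.

For $m\ne n$, the $n$-mode fibers of $\underline X^*\times_m(\mathrm{Id}-P_m)$ lie in the range of $U_n^*$, and this tensor has norm at most $d$. Hence

$$\|\mathcal H\underline X^*\|^2\le\sum_{n<m}\|\underline X^*\times_n(\mathrm{Id}-P_n)\times_m(\mathrm{Id}-P_m)\|^2\le\big(2Nd^2/\gamma\big)^2.$$

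Combining this with (9) and $r\le6c\gamma$, we obtain

$$\begin{aligned}\|\underline Y-\mathcal P\underline X^*\|^2-e^2&=2\langle\mathcal A\underline Y,\underline X^*\rangle+2\langle\mathcal H\underline Y,\mathcal H\underline X^*\rangle-d^2\\&\le2\eta rd+24cNd^2-d^2=2\eta rd-\tfrac12d^2\le2\eta^2r^2.\end{aligned}$$

Now $r\le\|\underline Y-\mathcal P\underline X^*\|$ and $2\eta^2\le\varepsilon/4$. So $\|\underline Y-\mathcal P\underline X^*\|\le(1+\varepsilon/4)e$, and (8) completes the proof. ∎

**Remark 2 (The noise level is optimal up to a constant).** Suppose that $\gamma<\min_n\sigma_R(G_{(n)})$. Then a minimizer in (4) has at least two projectors different from the identity. Remove the arms from $\underline G$ and, if necessary, perturb the hidden part slightly so that it is nonzero. Theorem 1 now gives instances with $\alpha=1$, with $\|\underline Y-\underline X\|$ arbitrarily close to $\gamma$, and with best error zero. On these instances, every algorithm reading $o(I^2)$ entries makes an error bounded away from zero with probability at least $1/2$.

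**Remark 3 (Starting from uniformly drawn fibers).** Let $Y_n^\flat$ be $Y_{(n)}$ with all fibers longer than $\mu$ times the root mean square fiber length replaced by zero. Suppose that, in each mode, $\sigma=\sigma_2(Y_n^\flat)$ is positive and at least $4\|\underline Y-\underline X\|$. Let $V$ contain the two leading right singular vectors of $Y_n^\flat$.

A uniform sample of $S$ fibers gives an unbiased estimate of $Y_n^\flat V$, with columns in their span and mean square error at most $2\mu^2\|\underline Y\|^2/S$. For $S\ge C\mu^2\|\underline Y\|^2/\sigma^2$, the error is at most $\sigma/4$ in all modes with probability $0.99$. The estimate then has second singular value at least $3\sigma/4$, and its component outside the range of $U_n$ has spectral norm at most $\sigma/2$.

The sampled fibers therefore give $\alpha\ge0.7^N$. So no seed has to be supplied when the fibers of moderate length have numerical rank at least two.

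### 4.3 Random cores

Gaussian cores were used in the experiments of [1]. The next theorem determines the order of $\gamma$ for them.

**Theorem 6.** *Let $N,R\ge3$, and let $\underline G$ have independent standard normal entries. With probability at least $1-e^{-R}$,*

$$c\sqrt R\le\gamma(\underline G)\le C\sqrt R.$$

**Proof.** For coordinate projectors of rank two, $\|\mathcal A\underline G\|^2$ is chi-squared with $N2^{N-1}(R-2)$ degrees of freedom. This gives the upper bound with failure probability at most $e^{-R}/2$.

For the lower bound, fix admissible ranks $p_n$. By (3), $L\ge2D\ge2(R-1)\ge R$. We use Szarek's theorem [16]: for $0<\eta<1$, the orthogonal projectors of rank $p$ on $\mathbb R^R$ have an $\eta$-net in the spectral norm with at most $(C_0/\eta)^{p(R-p)}$ elements, where $C_0\geq1$ is absolute. So the tuples of projectors have a net of size at most $(C_0/\eta)^{L/2}$. Let $K$ be a large constant.

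Let $b_n$ be the supremum of $\|\mathcal A_n\underline G\|$ over all tuples with the fixed ranks. It also bounds the norm of $\underline G$ multiplied in each mode by any matrix of spectral norm at most one, of rank at most $q_n$ in mode $n$ and at most $p_m$ in mode $m\neq n$.

The difference of two $\eta$-close projectors of rank $p_m$ has rank at most $2\min(p_m,q_m)$. It is thus a sum of two matrices of rank at most $\min(p_m,q_m)$ and spectral norm at most $\eta$. Changing one mode at a time, we find that $\eta$-close tuples satisfy

$$\|\mathcal A_n\underline G-\mathcal A_n'\underline G\|\le2N\eta\,b_n.\tag{10}$$

With $\eta=1/(4N)$, this shows that $b_n$ is at most twice its maximum over a net of size $e^{O(L)}$. At each net point, $\|\mathcal A_n\underline G\|^2$ is chi-squared with at most $L$ degrees of freedom. Hence all $b_n\le C_1\sqrt L$, except with probability $Ne^{-KL}$, where $C_1$ depends on $N$ and $K$.

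Now take a finer net. At each of its points, $\|\mathcal A\underline G\|^2$ is chi-squared with exactly $L$ degrees of freedom, so

$$\Pr\big(\|\mathcal A\underline G\|\le u\sqrt L\big)\le(\sqrt e\,u)^L.$$

With $u=4N^2C_1\eta$, the union bound over the net is at most $(C_0/\eta)^{L/2}(\sqrt e\,u)^L$. This is at most $e^{-KL}$ when $\eta$ is a sufficiently small constant. Outside these events, (10) gives $\|\mathcal A\underline G\|\ge u\sqrt L/2\ge c\sqrt R$ for every tuple.

There are at most $R^N$ choices of ranks, and $R^N(N+1)e^{-KR}\le e^{-R}/2$ for large $K$. ∎

With high probability $\|\underline G\|$ is of order $R^{N/2}$. So for a Gaussian core and constant $\alpha$, Theorem 5 tolerates arbitrary noise of norm $c\sqrt R$, for all orthonormal factors simultaneously. It reads $I\cdot\operatorname{poly}(R,p_0,1/\varepsilon,\ln(1/\xi))$ entries.

Conversely, noise of norm $C\sqrt R$ can erase the arms of the coordinate projectors of rank two. For large $R$, the hidden part then carries almost all of the norm, and Theorem 1 applies.

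We finish with tensors whose spectra decay without a gap.

**Theorem 7.** *Let $N\ge3$ and $0<\rho<1$. Let $z_k$, $k\in\{1,2,\dots\}^N$, be independent standard normal variables. Let $\underline G_d$ have entries $\rho^{k_1+\dots+k_N}z_k$ for $k_1,\dots,k_N\le d$. Almost surely there are $r_0,c_0>0$, depending only on $z$, $\rho$ and $N$, with the following property.*

*Let $\underline Y=[\![\underline G_d;U_1,\dots,U_N]\!]$, with any $d\le I$ and any $U_n$ with orthonormal columns. Suppose that the starting subspaces have residual at most $r_0$. Then steps 1–3 of Algorithm 2, with $\varepsilon=1/2$ and $\delta=c_0/\sqrt{\ln(1/\xi)}$, give*

$$\|\underline Y-\underline{\widetilde Y}\|\le2\xi\|\underline Y\|$$

*with probability at least $0.9$, from $I\cdot\operatorname{poly}(p_0,\ln(1/\xi))$ entries.*

**Proof.** Constants in this proof may depend on $z$ and $\rho$. For each mode $n$ and each $j\geq1$, put $l=\lceil\sqrt j\rceil\le j$ and fix $j$ distinct tuples in $\{1,\dots,l\}^{N-1}$. This is possible because $N\ge3$. Let $\Omega_j$ be the $j\times j$ submatrix of the $n$-mode unfolding of $z$ formed by the first $j$ rows and these columns.

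A $j\times j$ standard Gaussian matrix satisfies $\Pr(\sigma_{\min}\le t)\le2.35\,t\sqrt j$ [17]. By the Borel–Cantelli lemma, almost surely

$$\|\Omega_j^{-1}\|_2\le Cj^2,\qquad|z_k|\le Ck_1\cdots k_N\qquad\text{for all }j,k.$$

Consider any projectors with residual $0<r\le r_0$. Let $w_i=\rho^i(\mathrm{Id}-P_n)U_n(:,i)$ and $j=\min\{d,\lceil\ln r/\ln\rho\rceil\}$. The matrix $(\mathrm{Id}-P_n)Y_{(n)}\bigotimes_{m\ne n}U_m$ has norm at most $r$. Restrict it to the $j$ chosen columns, whose weights are at least $\rho^{(N-1)l}$, and separate the terms with $i>j$. This gives

$$\|[w_1,\dots,w_j]\,\Omega_j\|\le r\rho^{-(N-1)l}+Cj^{N+1}r.$$

Here we used that terms with $i>j$ occur only if $j<d$, in which case $\rho^j\le r$.

Since $j=O(\ln(1/r))$ and $l=O(\sqrt{\ln(1/r)})$, we get $\|w_i\|\le r^{0.9}$ for $i\le j$, provided $r_0$ is small. For $i>j$ the same bound follows from $\|w_i\|\le\rho^i\le r$. Therefore, in every mode,

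$$\|w_i\|\le\min(r^{0.9},\rho^i)\le r^{0.6}\rho^{i/3}.$$

Expanding $\underline Y$ in rank-one terms, we find for $n\neq m$

$$\|\underline Y\times_n(\mathrm{Id}-P_n)\times_m(\mathrm{Id}-P_m)\|\le r^{1.2}\sum_k|z_k|\rho^{(k_1+\dots+k_N)/3}\le Cr^{1.2}.$$

Thus $\|\mathcal H\underline Y\|\le r/2$ for small $r_0$, and some $B_n$ has $\|B_n\|\ge r/\sqrt{2N}$.

Truncating the $n$-th index of the core at $j'$ changes $\underline Y$ by at most $C\rho^{j'/2}$. So $B_n$ lies within $\|B_n\|/2$ of a matrix of rank $O(\ln(1/r))$. It follows that $\|B_n\|_2\ge cr/\sqrt{\ln(1/r)}$.

Finally, $\|\underline Y\|\ge\rho^N|z_{1,\dots,1}|$. For small $c_0$, the subspaces are therefore never $\delta$-stalled while $r>\xi\|\underline Y\|$. The residual never increases, so Proposition 2 and (6) finish the proof. ∎

The starting condition holds when a fixed number of leading columns of each $U_n$ are known to a fixed accuracy, independently of $d$, $I$ and $\xi$. There is no matrix analogue, because Theorem 1 can hide any tail of the SVD.

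## 5 Conclusions

For a core of full multilinear rank, splittings are the only obstruction to adaptive fiber sampling in the worst case over the factors. For generic cores of order at least three, two or three independent fibers per mode remove this obstruction. Exact recovery then uses a number of entries of the order of the number of parameters, without incoherence. Under the starting and noise conditions of Theorem 5, the same mechanism gives near-best Tucker approximations from a number of entries linear in the mode size.

Our guarantees concern Algorithms 1 and 2, not the deterministic pivot order of [1], and we have not optimized the polynomial in (6). It remains open whether a seed of size two can replace the start of fixed accuracy in Theorem 7.
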